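# Exact Rates for Estimating the Reserve Distribution in a Conditional Mean and Variance Model with an Unknown Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvency calculations require the whole distribution of the claims reserve. We ask how precisely it can be estimated from an $n$-year triangle in the conditional mean and variance model of Pešta and Okhrin. The conditional mean is linear, the mean and variance functions are known, and the errors have a bounded third moment. Their copula and margin are unknown.

The upper bound is a new Berry–Esseen inequality. One martingale of length $n$ with unit conditional variances can be at Kolmogorov distance of order $n^{-1/4}$ from the normal law. The sum of two independent ones with identically distributed increments is shown to be within $O(n^{-1/2})$, with no logarithm and no mixing assumption.

For additive errors of equal weight, we prove matching lower bounds for all estimators. The minimax risk is of order $n^{-1/4}$ for the latest accident year, $n^{-1/2}$ for the latest two, and $n^{-1}$ for the total reserve. For additive errors with nonincreasing standard deviations $\nu_j$ and a finite product of development factors, the law of the total reserve can be estimated uniformly consistently if and only if $\sum_j j\nu_j^2=\infty$. The rates extend to the square-root variance function for sufficiently large portfolios.

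*Keywords:* claims reserving, reserve distribution, copula, minimax lower bound, martingale, Berry–Esseen inequality

## 1. Introduction

A non-life insurer needs quantiles of its outstanding claims as well as their mean. England and Verrall (2002) and Wüthrich and Merz (2008) survey the available methods.

Pešta and Okhrin (2014) extended the models of Mack (1993) and Buchwalder et al. (2006) to the *conditional mean and variance* (CMV) model. Accident years are independent. Within a year, the errors form a stationary Markov chain with conditional mean zero and conditional variance one. The remaining dependence is described by a copula, which is fitted and bootstrapped in order to sharpen the estimate of the reserve distribution.

This paper examines *how much precision any such method can gain* when the copula is not known in advance. In the cases specified below, no estimator improves the worst-case error of the normal approximation by more than a constant factor. The size of that error depends sharply on how many accident years are pooled.

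With a linear mean, the centered reserve of one accident year is a martingale. For $n$ martingale differences with unit conditional variances and bounded third moments, the best Kolmogorov rate in the central limit theorem is $n^{-1/4}$. Even for bounded differences it is only $n^{-1/2}\log n$. See Bolthausen (1982) for both facts, and also Dedecker et al. (2022). The classical rate $n^{-1/2}$ is known under further restrictions on the conditional third moments (Renz, 1996; Wu et al., 2020). The CMV model imposes no such restrictions.

We show that *a second independent martingale* of comparable variance restores the classical rate (Theorem 3). The Wasserstein bounds of Röllin (2018) and Dedecker et al. (2022) would give this up to a logarithm, by coupling each martingale with its own normal variable. Removing the logarithm requires a different argument. For decaying weights and no dominant year, that argument yields the ordinary Lyapunov ratio of the individual cells. To our knowledge these inequalities are new. Recent work extends the theory for one martingale in other directions (Fang et al., 2026; Wu et al., 2026).

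The lower bounds hold for every estimator and use only error laws allowed by the CMV model. Suppose the errors are additive and of equal weight. Let a set of accident years have $N$ future cells, of which $N_*$ lie outside its longest row. Then the minimax risk is of exact order
$$\min\{N^{-1/4},N_*^{-1/2}\}$$
(Theorem 6). Theorem 7 treats decaying variances. The closest actuarial result that we know is by Steinmetz and Jentsch (2023). They show that the Mack bootstrap needs a correctly specified parametric family to reproduce the process uncertainty. That result concerns one procedure, whereas ours concern all of them.

Section 2 fixes the notation and the model. Section 3 proves the upper bound. Section 4 constructs the least favorable error laws, and Section 5 derives the exact rates. Section 6 discusses their scope.

## 2. Claims Reserving Notation and Model

Let $n\ge3$, and let $Y_{i,j}$ be the cumulative claims of accident year $i$ after $j$ development years. The observed triangle $\{Y_{i,j}:i+j\le n+1\}$ generates the $\sigma$-algebra $\mathcal D$. We consider
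$$Y_{i,j}=\eta_jY_{i,j-1}+\sigma_j(Y_{i,j-1})\,\varepsilon_{i,j},\qquad 1\le i,j\le n .$$
The factors $\eta_j\ge1$, the positive functions $\sigma_j$, and the volume $Y_{i,0}=V\ge1$ are known. Observing the triangle is therefore the same as observing its errors.

**Definition 1** (Admissible errors). The class $\mathcal E(\rho)$ consists of the laws of stationary first-order Markov chains $\{\varepsilon_j\}$ with an absolutely continuous margin and copula such that
$$\mathsf E[\varepsilon_j\mid\varepsilon_{j-1}]=0,\qquad \mathsf E[\varepsilon_j^2\mid\varepsilon_{j-1}]=1,\qquad \mathsf E|\varepsilon_j|^3\le\rho .$$
The rows of errors are independent copies of such a chain.

Fix a nonempty set $I\subset\{2,\dots,n\}$ of accident years. Its *future cells* are the pairs $(i,j)$ with $i\in I$ and $n+2-i\le j\le n$. Its reserve is $R_I=\sum_{i\in I}(Y_{i,n}-Y_{i,n+1-i})$. With $\pi_j=\eta_{j+1}\cdots\eta_n$,
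$$S:=R_I-\sum_{i\in I}(\pi_{n+1-i}-1)Y_{i,n+1-i}=\sum A_{i,j}\varepsilon_{i,j},\qquad A_{i,j}=\pi_j\sigma_j(Y_{i,j-1}),$$
where the last sum runs over the future cells. The subtracted term is observed, so the object to be estimated is $F_I(x)=\mathsf P[S\le x\mid\mathcal D]$.

**Definition 2** (Minimax risk). Put
$$\mathcal R_n(I)=\inf_{\widehat F}\ \sup_{\mathcal E(\rho)}\ \mathsf E\sup_x|\widehat F(x)-F_I(x)| .$$
The infimum is over all distribution functions computed from the triangle, possibly with additional randomization.

We compare the coefficients $A_{i,j}$ with deterministic *weights* $a_{i,j}>0$. With sums and maxima over the future cells, define
$$a=\max a_{i,j},\qquad s^2=\sum a_{i,j}^2,\qquad s_*^2=s^2-\max_{i\in I}\sum_ja_{i,j}^2,\qquad \kappa=\sup_{\mathcal E(\rho)}\max\mathsf E\Big|\frac{A_{i,j}^2}{a_{i,j}^2}-1\Big| .$$
Two variance structures are of particular interest.

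**(A) Additive errors.** Here $\sigma_j(y)=\nu_j$. We take $a_{i,j}=\pi_j\nu_j$, so that $\kappa=0$.

**(S) Square-root variance.** Here $\sigma_j(y)=\nu_j\sqrt{\max(y,1)}$, where the maximum keeps the recursion defined for every error law. We take $a_{i,j}=\pi_j\nu_j\sqrt{V\eta_1\cdots\eta_{j-1}}$. Then
$$\kappa\le2\sqrt{\Sigma_n/V}\qquad\text{if } V\ge\Sigma_n:=\sum_{j\le n}\nu_j^2. \tag{1}$$
Indeed, the numbers $x_j=(\mathsf{Var}\,Y_{i,j})^{1/2}/(\eta_1\cdots\eta_j)$ increase and satisfy $x_j^2\le x_{j-1}^2+\nu_j^2(V+x_{j-1})$. Hence $x_n^2\le\Sigma_n(V+x_n)$, while $\kappa\le x_n/V$.

The centered normal law with standard deviation $t$ is denoted by $\mathsf N_t$ and its density by $\varphi_t$. The standard normal distribution function is $\Phi$. For a finite signed measure $\Delta$, put $\|\Delta\|_{\mathrm K}=\sup_x|\Delta((-\infty,x])|$. The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line.

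## 3. Normal Approximation of the Reserve Distribution

The distance from normality will be measured at all smoothing scales at once. For $h>0$, let $\Psi$ be the Huber function: $\Psi(z)=z^2/(2h)$ for $|z|\le h$, and $\Psi(z)=|z|-h/2$ otherwise. It is convex, and
$$|\Psi'|\le1,\qquad h\Psi'^2\le2\Psi,\qquad \Psi(z)\le|z|\le\Psi(z)+h/2. \tag{2}$$
Define
$$J_h(\Delta)=\int_0^\infty\!\!\int_{\mathbb R}\Psi\big((\Delta*\varphi_\tau)(x)\big)\,dx\,d\tau .$$
Small deviations enter $J_h$ quadratically, and this is what removes the logarithm. We first bound $J_h$ for one martingale, and then show that $J_h$ controls convolutions.

### 3.1. One Martingale

Take a nonempty group of rows of $I$. List its future cells as $l=1,\dots,N$ in any order that respects the order within each row. Given $\mathcal D$ and the preceding cells, $A_l$ is known and $\varepsilon_l$ has mean zero and variance one. Put
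$$S_l=\sum_{k\le l}A_k\varepsilon_k,\qquad v^2=\sum_ka_k^2,\qquad r_l=\sum_{k>l}a_k^2 .$$
Let $\Delta$ be the conditional law of $S_N$ given $\mathcal D$, minus $\mathsf N_v$.

**Lemma 1** (Smoothed distances). *Suppose that $b>0$ satisfies*
$$\sum_la_l^3\le bv^2,\qquad\text{and}\qquad a_l\le b\ \text{ whenever } r_l<v^2/2. \tag{3}$$
*Let $B=\rho b+\kappa v$. Then*

(i) $\mathsf E\|\Delta*\varphi_\tau\|_1\le CB/\tau$ *for all $\tau>0$;*

(ii) $\mathsf EJ_h(\Delta)\le CB$ *for all $h\ge1/v$.*

*Proof.* Since $\rho\ge1$ and $\|\Delta*\varphi_\tau\|_1\le2$, only the scales $\tau\ge b$ need attention in either part. Write $\mathsf E_0=\mathsf E[\,\cdot\mid\mathcal D]$, and put
$$t_l^2=\tau^2+r_l,\qquad p_l(x)=\mathsf E_0\,\varphi_{t_l}(x-S_l).$$
Then $\Delta*\varphi_\tau=p_N-p_0$ and $p_0\le1/v$.

Call $l$ *early* if $r_l\ge v^2/2$ and *late* otherwise. Early cells have $2t_l^2\ge t_0^2$, and late cells have $a_l\le b\le t_l$. In both cases $t_{l-1}^2\le2t_l^2$. Therefore
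$$\frac{a_l^2}{t_l^2}\le4\int_{t_l}^{t_{l-1}}\frac{dt}{t},\qquad \sum_l\frac{a_l^2}{t_l^2}\le2\log\Big(1+\frac{v^2}{\tau^2}\Big)\le\frac{2v}{\tau}. \tag{4}$$

*Step 1: Lindeberg replacement.* Suppose $\xi$ has mean zero and variance one. The derivative of $\mathsf E\varphi_t(x-y\xi)$ with respect to $y>0$ is $-\mathsf E[\xi\{\varphi_t'(x-y\xi)-\varphi_t'(x)\}]$, whose $L^1(dx)$ norm is at most $Cy/t^2$. Applied conditionally, this shows that replacing $A_l$ by $a_l$ in $p_l$ causes an error $e_l$ with $\mathsf E\|e_l\|_1\le C\kappa a_l^2/t_l^2$.

Let $Z$ be an independent standard normal variable, and put
$$H_t(x,y)=\varphi_t(x-y)-\varphi_t(x)+y\varphi_t'(x)-\tfrac12y^2\varphi_t''(x).$$
The first two conditional moments of $\varepsilon_l$ and $Z$ agree. Hence
$$p_l(x)-p_{l-1}(x)=\mathsf E_0\big[H_{t_l}(x-S_{l-1},a_l\varepsilon_l)-H_{t_l}(x-S_{l-1},a_lZ)\big]+e_l(x). \tag{5}$$
Taylor's formula and the Hermite expansion of $\varphi_t(x-y)/\varphi_t(x)$ give, respectively,
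$$\|H_t(\cdot,y)\|_1\le C\min\Big\{\frac{y^2}{t^2},\frac{|y|^3}{t^3}\Big\},\qquad \int\frac{H_t(x,y)^2}{\varphi_t(x)}\,dx=\sum_{k\ge3}\frac{(y/t)^{2k}}{k!}. \tag{6}$$
The last series is at most $(y/t)^6$ when $|y|\le t$. The first bound yields
$$\mathsf E\|p_l-p_{l-1}\|_1\le C\big(\rho a_l^3/t_l^3+\kappa a_l^2/t_l^2\big). \tag{7}$$
The sum of $a_l^3/t_l^3$ over early cells is at most $Cbv^2/t_0^3\le Cb/\tau$. By (4), the sum over late cells is at most $Cb\int_\tau^\infty t^{-2}dt=Cb/\tau$. Together with the second part of (4), this proves (i).

*Step 2: small and large errors.* Let $\varepsilon$ have the common marginal law of the errors, and put
$$\omega(t)=\sum_{\xi\in\{\varepsilon,Z\}}\mathsf E\big[\xi^2\min\{1,b^2\xi^2/t^2\}\big].$$
Then
$$\int_0^\infty\omega(t)\,dt=2b\,(\mathsf E|\varepsilon|^3+\mathsf E|Z|^3)\le C\rho b. \tag{8}$$
Since $t^2\omega(t)$ is nondecreasing, $\omega(t_l)\le2\omega(t)$ for $t_l\le t\le t_{l-1}$.

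We split $p_l-p_{l-1}=U_l+W_l$ and set
$$u_l=\Big(\int U_l^2/p_{l-1}\Big)^{1/2},\qquad w_l=\|W_l\|_1 .$$
For an early cell take $U_l=0$, so that (7) bounds $\mathsf Ew_l$. For a late cell, let $U_l$ consist of the two $H$-terms in (5), restricted to $b|\varepsilon_l|\le t_l$ and $b|Z|\le t_l$, respectively. By (6),
$$\mathsf Ew_l\le C(a_l^2/t_l^2)\{\omega(t_l)+\kappa\}.$$

For $\xi\in\{\varepsilon_l,Z\}$, abbreviate $H=H_{t_l}(x-S_{l-1},a_l\xi)$ and $\varphi=\varphi_{t_l}(x-S_{l-1})$. The Cauchy–Schwarz inequality gives
$$\big(\mathsf E_0[H;\,b|\xi|\le t_l]\big)^2\le\mathsf E_0[\xi^2\varphi]\ \mathsf E_0\Big[\frac{H^2}{\xi^2\varphi};\,0<b|\xi|\le t_l\Big].$$
The conditional variance of $\xi$ is one, so the first factor equals $\mathsf E_0\varphi\le\sqrt2\,p_{l-1}(x)$. Divide by $p_{l-1}(x)$, integrate over $x$, and use (6) and $a_l\le b$. This yields
$$(\mathsf Eu_l^2)^{1/2}\le C(a_l^2/t_l^2)\sqrt{\omega(t_l)}.$$
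Summing by (4) and Minkowski's inequality, we get
$$\mathsf E\sum_lw_l\le C\Big\{\int_\tau^\infty\frac{\omega(t)}t\,dt+\frac{\rho bv^2}{(\tau^2+v^2)^{3/2}}+\kappa\log\Big(1+\frac{v^2}{\tau^2}\Big)\Big\}, \tag{9}$$
$$\mathsf E\Big(\sum_lu_l\Big)^2\le C\Big(\int_\tau^\infty\frac{\sqrt{\omega(t)}}t\,dt\Big)^2. \tag{10}$$

*Step 3: summation.* Put $D_l=\int\Psi(p_l-p_0)$, $D=\max_lD_l\le2$, and $\psi_l=\Psi'(p_l-p_0)$. By (2), $p_{l-1}\le3h/2+\Psi(p_{l-1}-p_0)$. Thus $\int\psi_l^2p_{l-1}\le3D_l+D_{l-1}\le4D$. Convexity now gives
$$D_l-D_{l-1}\le\int\psi_l\,(U_l+W_l)\le2\sqrt D\,u_l+w_l .$$
As $D_0=0$, we have $D\le2\sqrt D\sum u_l+\sum w_l$. Consequently,
$$\int\Psi(\Delta*\varphi_\tau)\le D\le4\Big(\sum_lu_l\Big)^2+2\sum_lw_l .$$

It remains to integrate (9) and (10) over $\tau$. The three terms in braces in (9) integrate over $(0,\infty)$ to $\int\omega$, $\rho b$, and $\pi\kappa v$. For (10), use Hardy's inequality (Hardy et al., 1952)
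$$\int_0^\infty\Big(\int_\tau^\infty k(t)\frac{dt}t\Big)^2d\tau\le4\int_0^\infty k(t)^2dt$$
with $k=\sqrt\omega$. Part (ii) follows from (8). ∎

### 3.2. Convolution of Two Approximation Errors

**Lemma 2** (Convolution inequality). *For $k=1,2$, let $\Delta_k=\mu_k-\mathsf N_{v_k}$, where $\mu_k$ is a probability measure and $v_k\ge1/h$. Then*
$$\|\Delta_1*\Delta_2\|_{\mathrm K}\le Ch\{J_h(\Delta_1)+J_h(\Delta_2)\}.$$

*Proof.* We apply the decomposition of Calderón and Zygmund (1952) to each measure, dropping the index for the moment. Let $Q$ range over the maximal half-open dyadic intervals with $\mu(Q)>20h|Q|$. They are disjoint, and $\mu(Q)\le40h|Q|$ by maximality. Outside their union, $\mu$ has a density bounded by $20h$.

If $x\in Q$ and $|Q|\le\tau\le2|Q|$, then $(\mu*\varphi_\tau)(x)\ge\mu(Q)\varphi_1(1)/(2|Q|)\ge2h$. Hence $\Psi(\Delta*\varphi_\tau)\ge h/2$ on this rectangle. The rectangles are disjoint, so
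$$h\sum_Q|Q|^2\le2J_h(\Delta). \tag{11}$$

Let $g_Q$ be the affine function on $Q$ with the same mass and first moment as $\mu|_Q$. It satisfies $|g_Q|\le4\mu(Q)/|Q|$. The signed measure $\Gamma_Q=\mu|_Q-g_Q\,dx$ has total variation at most $Ch|Q|$, and its mass and first moment vanish. With $\Gamma=\sum_Q\Gamma_Q$, we obtain
$$\Delta=\Gamma+g\,dx,\qquad g\in L^1,\quad |g|\le Ch .$$
The expansion of $\Delta_1*\Delta_2$ has terms of three kinds.

*The mixed terms.* The distribution function of $\Gamma_Q$ vanishes outside $Q$ and is bounded by $Ch|Q|$. By (11), the distribution function of $\Gamma_1$ has $L^1$ norm at most $CJ_h(\Delta_1)$. Hence $\|\Gamma_1*g_2\|_{\mathrm K}\le ChJ_h(\Delta_1)$. The other mixed term is symmetric.

*The term $\Gamma_1*\Gamma_2$.* Let $Q$ and $Q'$ belong to the first and second decomposition, respectively. The distribution function of $\Gamma_Q*\Gamma_{Q'}$ at $x$ is bounded by $Ch^2|Q||Q'|$, and it vanishes unless $Q'$ meets $x-Q$. For fixed $Q$, the intervals $Q'$ that meet $x-Q$ and satisfy $|Q'|\le|Q|$ have total length at most $3|Q|$. Counting each pair by its longer interval gives
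$$\|\Gamma_1*\Gamma_2\|_{\mathrm K}\le Ch^2\Big(\sum|Q|^2+\sum|Q'|^2\Big),$$
and (11) applies.

*The term $g_1*g_2$.* By Fourier inversion and Plancherel's identity,
$$\|g_1*g_2\|_{\mathrm K}\le\frac1\pi\int\frac{|\hat g_1(z)\hat g_2(z)|}{|z|}\,dz\le C\sum_{k=1}^2\int_0^\infty\|g_k*\varphi_\tau\|_2^2\,d\tau .$$
Since $|g*\varphi_\tau|\le Ch$ and $\Psi$ is 1-Lipschitz,
$$(g*\varphi_\tau)^2\le Ch\,\Psi(g*\varphi_\tau)\le Ch\{\Psi(\Delta*\varphi_\tau)+|\Gamma*\varphi_\tau|\}.$$
The two vanishing moments of $\Gamma_Q$ give $\|\Gamma_Q*\varphi_\tau\|_1\le Ch|Q|\min\{1,|Q|^2/\tau^2\}$. This integrates over $\tau$ to $Ch|Q|^2$. By (11), $\int_0^\infty\|g*\varphi_\tau\|_2^2\,d\tau\le ChJ_h(\Delta)$, as required. ∎

### 3.3. Several Accident Years

**Theorem 3** (Berry–Esseen inequality for the reserve). *For every error law in $\mathcal E(\rho)$,*
$$\mathsf E\sup_x|F_I(x)-\Phi(x/s)|\le C\min\Big\{\frac{\rho a+\kappa s}{s_*},\ \sqrt{\frac{\rho a+\kappa s}{s}}\Big\}, \tag{12}$$
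*where the first entry is infinite if $|I|=1$. Suppose in addition that $|I|\ge2$ and that $a_{i,k}\le\lambda a_{i,j}$ for all future cells with $j\le k$. Then*
$$\mathsf E\sup_x|F_I(x)-\Phi(x/s)|\le C\Big\{\frac{\lambda\rho\sum a_{i,j}^3}{s_*^3}+\frac{\kappa s}{s_*}\Big\}. \tag{13}$$

*Proof.* Let $|I|\ge2$. Divide the rows into two groups whose sums of squared weights satisfy $v_1^2\ge v_2^2\ge s_*^2/3$. If the largest row carries at least $s^2/3$, make it one group. Otherwise, collect rows until their total first reaches $s^2/3$.

The two group sums are conditionally independent given $\mathcal D$. The conditional law of $S$ minus $\mathsf N_s$ therefore equals
$$\Delta_1*\mathsf N_{v_2}+\Delta_2*\mathsf N_{v_1}+\Delta_1*\Delta_2 .$$
Apply Lemma 1(i) to the first two terms. Apply Lemmas 2 and 1(ii), with $h=1/v_2$, to the third. The expected Kolmogorov norm is at most $C(B_1+B_2)/s_*$. The choice $b=a$ always satisfies (3) and gives the first bound in (12).

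For (13), order the cells of each group by decreasing $\max_{k\ge j}a_{i,k}$, breaking ties by increasing $j$. This respects the rows, and it gives $a_l\le\lambda a_k$ whenever cell $k$ precedes cell $l$. Hence $a_l(v^2-r_l)\le\lambda\sum_ka_k^3$. Thus (3) holds with $b=2\lambda\sum_ka_k^3/v^2$, and (13) follows.

The second bound in (12) is the classical argument. For a probability measure minus $\mathsf N_s$, the standard smoothing inequality (Bolthausen, 1982) reads
$$\|\Delta\|_{\mathrm K}\le C\big(\|\Delta*\varphi_\tau\|_{\mathrm K}+\tau/s\big).$$
Apply Lemma 1(i) to all rows together, with $b=a$ and $\tau=\sqrt{Bs}$. ∎

The proof uses only the independence of the rows, the two conditional moments given the past, and the common margin. It also works when $\mathcal D$ is trivial. So take two independent martingale difference sequences of length $n$, with unit conditional variances and a common margin whose third absolute moment is $\rho$. Their total is within $C\rho/\sqrt n$ of the normal law.

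The common margin was not used in Lemma 1(i). Hence any martingale differences with unit conditional variances and $\mathsf E|\xi_k|^3\le\rho$ satisfy the known bound
$$\|\mathrm{Law}(\xi_1+\dots+\xi_m)-\mathsf N_{\sqrt m}\|_{\mathrm K}\le C\sqrt\rho\,m^{-1/4}, \tag{14}$$
which is needed in Section 5.

## 4. Least Favorable Dependence Structures

The lower bounds use chains whose next steps depend on a part of the transition law that the triangle has not revealed. Rarely visited states play a similar role in prediction bounds for finite Markov chains (Hao et al., 2018; Han et al., 2021).

**Definition 3** (Design). A *design* consists of integers $L$ and $T\ge n$, with $L$ dividing $T$, and a rule that generates a *segment* $\xi_1,\dots,\xi_T$ from a finite set of values. The positions are divided into consecutive blocks of length $L$, and each block has a *switch* in $\{0,1\}$. The conditional law of $\xi_k$ given its predecessors depends on no switch except that of its own block. For all settings of the switches, this conditional law has mean zero and variance one, and $\mathsf E|\xi_k|^3<4$.

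Choose offsets $k_1,\dots,k_n\in\{0,\dots,T-n\}$ and a setting of the switches for each row. Fill row $i$ with positions $k_i+1,\dots,k_i+n$ of its own independent segment. Let $S^\circ$ be the sum of the entries in the future cells, with weights $a_{i,j}$. A switch is *unseen* if its block begins after the last observed position of its row.

**Lemma 4** (An unseen switch). *Let $\rho\ge4$, and let $f$ be a nonzero Lipschitz function with compact support. Suppose that for at least $T^n/4$ offset vectors there is an unseen switch whose change alters $\mathsf Ef(S^\circ)$ by at least $\delta$ in absolute value, whatever the other switches are. Then*
$$\mathcal R_n(I)\ge\frac{\delta/16-\|f'\|_\infty\,s\sqrt\kappa}{\|f'\|_1}.$$

*Proof.* A *table* $\theta$ assigns a setting of all switches to each of $n^2$ labels. Given $\theta$, concatenate independent segments, each with a uniform random label and the switches that $\theta$ assigns to it. Start at an offset uniform on $\{0,\dots,T-1\}$. Let the state $X_j$ record the current label, the position, and the entries of the segment so far. This is a stationary Markov chain on a finite set that does not depend on $\theta$. Write $\xi(X_j)$ for its latest entry.

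We turn this chain into an admissible error process. Assign disjoint subintervals of $(0,1)$ to the states. Given the states, draw independent $U_j$, uniform on the interval of $X_j$. Put $W_j=\pm\sqrt{1\pm U_j}$, with two independent fair signs, and
$$\varepsilon_j=\sqrt{1-\zeta^2}\,\xi(X_j)+\zeta W_j .$$
For small $\zeta>0$, the value $\varepsilon_j$ determines $\xi(X_j)$, then $U_j=|W_j^2-1|$, and hence $X_j$. So $\{\varepsilon_j\}$ is a stationary Markov chain. It has conditional mean zero, conditional variance one, and third absolute moment below $4$. Consecutive errors have a joint density. Thus the law belongs to $\mathcal E(4)$.

Now draw $\theta$ uniformly. For an estimator $\widehat F$, put $M=\int f\,d\widehat F$ and $M_\theta=\mathsf E_\theta[f(S^\circ)\mid\mathcal D]$, where $S^\circ$ is formed from the unperturbed entries. With probability at least $1/8$, the offsets are among those in the hypothesis and the $n$ rows have distinct labels.

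Condition on such offsets and labels, which are $\mathcal D$-measurable, and on all of $\theta$ except the designated switch. The triangle has the same law for both values of that switch, and so does $M$. The two means of $M_\theta$ differ by at least $\delta$. So the average of $\mathsf E|M-M_\theta|$ over the two values is at least $\delta/2$. Removing the conditioning gives $\mathsf E|M-M_\theta|\ge\delta/16$.

On the other hand, integration by parts gives
$$\mathsf E|M-M_\theta|\le\|f'\|_1\,\mathsf E\sup_x|\widehat F-F_I|+\|f'\|_\infty\,\mathsf E|S-S^\circ| .$$
Since $(A_{i,j}-a_{i,j})^2\le|A_{i,j}^2-a_{i,j}^2|$, orthogonality yields $\mathsf E|S-S^\circ|\le s\sqrt\kappa+O(\zeta)$. The supremum over $\mathcal E(\rho)$ is at least the average over $\theta$. Let $\zeta\to0$. ∎

The next lemma provides a test function that detects skewness. Fix a smooth compactly supported $\chi$ with $\chi(x)=x^3$ on $[-1,1]$, and put $f_t(x)=\chi(x/t)$. Then $\|f_t'\|_1\le C$ and $\|f_t'\|_\infty\le C/t$.

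**Lemma 5** (Effect of one skewed error). *There is an absolute constant $K_0\ge8$ with the following property. Let $\xi^0$ be a fair sign, let $\xi$ have mean zero and variance one, and let $S'$ be independent of both. Suppose that $w>0$, $K_0^2\,\mathsf ES'^2\le t^2$, and $|y|+w\max(1,|\xi|)\le t/2$ almost surely. Then*
$$\mathsf Ef_t(y+w\xi+S')-\mathsf Ef_t(y+w\xi^0+S')\ge\frac{w^3}{t^3}\Big\{\mathsf E\xi^3-\frac{1+\mathsf E|\xi|^3}6\Big\}.$$

*Proof.* Put $g(z)=\mathsf Ef_t(z+S')$. For $|z|\le t/2$, Chebyshev's inequality gives $|t^3g'''(z)-6|\le8\|\chi'''\|_\infty/K_0^2$. This is at most $1$ for large $K_0$. Expand $g$ around $y$ to third order. The terms of order at most two cancel, and the remainders give the stated bound. ∎

Two of the lower bounds use the *basic design*, in which $L=1$, $T=2n^2$, and the entries are independent. If its switch is $0$, an entry is a fair sign. If its switch is $1$, it takes the values $-2,0,4$ with probabilities $\frac1{12},\frac78,\frac1{24}$. The latter law has mean $0$, variance $1$, third moment $2$, and third absolute moment $10/3$. There are at least $T^n/2$ offset vectors, and the switch of every future cell is unseen.

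## 5. Exact Rates for Estimating the Reserve Distribution

### 5.1. Equal Weights

Let $N=\sum_{i\in I}(i-1)$ be the number of future cells. The longest row has $m=\max I-1$ of them. Put $N_*=N-m$.

**Theorem 6** (Minimax risk for equal weights). *Let $\rho\ge4$, and suppose that all weights $a_{i,j}$ are equal. Assume (A), or assume (S) with $V$ sufficiently large in terms of $n$ and $\Sigma_n$. Then, for every nonempty $I$,*
$$c\min\{N^{-1/4},N_*^{-1/2}\}\le\mathcal R_n(I)\le C\rho\min\{N^{-1/4},N_*^{-1/2}\}.$$
*The normal approximation attains the upper bound. In particular, for fixed $\rho$,*
$$\mathcal R_n(\{n\})\asymp n^{-1/4},\qquad\mathcal R_n(\{n-1,n\})\asymp n^{-1/2},\qquad\mathcal R_n(\{2,\dots,n\})\asymp n^{-1}.$$

*Proof.* Rescale so that the weights equal one. Under (S), (1) makes all terms containing $\kappa$ negligible for large $V$, so we write the proof for $\kappa=0$. The upper bound is (12).

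*Step 1: the bound $cN^{-1/2}$.* Use the basic design with $f(x)=\cos(\pi x)\,(1-x^2/(2N))_+$. The offsets and switches determine the parity of the integer $S^\circ$. Since $\mathsf E(S^\circ)^2=N$, the mean $\mathsf Ef(S^\circ)$ is at least $1/2$ for even parity and at most $-1/2$ for odd parity. Changing the switch of one future cell changes the parity. As $\|f'\|_1\le C\sqrt N$, Lemma 4 gives $\mathcal R_n(I)\ge cN^{-1/2}$.

Put $d=\lceil\max\{m^{1/4},N_*^{1/2}\}\rceil$. It suffices to prove $\mathcal R_n(I)\ge c/d$. Let $K\ge K_0$ be a large absolute constant, fixed below. If $Kd>\sqrt m$, then $N\le(K^2+1)d^2$ and Step 1 is enough. So assume $Kd\le\sqrt m$. Then $d\ge K$ and $L:=d^2\le m/2$.

*Step 2: a second design.* The examples of Bolthausen (1982) and Dedecker et al. (2022) use strongly skewed steps when the sum is near the origin shortly before the horizon. A stationary chain does not know the horizon, so we use moving sums instead. For $k>m$, let
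$$E_k=\big\{|\xi_{k-r}+\dots+\xi_{k-1}|\le2Kd\ \text{ for all } m-L\le r\le m-1\big\}.$$
Suppose that $k>m$, that the switch of its block is $1$, and that $E_k$ occurs. Then step $k$ is declared *skewed* with probability $q=\sqrt m/(3Kd^2)\le1$. A skewed step equals $d$ with probability $1/(1+d^2)$ and $-1/d$ otherwise. This law has mean $0$, variance $1$, third moment $d-1/d$, and third absolute moment at most $d$. All other steps are fair signs.

We check the moment condition of Definition 3. Fix the switches, and let $\bar\rho=\max_k\mathsf E|\xi_k|^3$, which is finite. Consider a sum of $m-L$ consecutive entries. By (14) and $m^{-1/4}\le d/\sqrt m$, its probability of falling in any interval differs from the normal probability by at most $C_0\sqrt{\bar\rho}\,d/\sqrt m$, with $C_0$ absolute. Hence
$$\mathsf P(E_k)\le(3K+C_0\sqrt{\bar\rho})\frac d{\sqrt m},\qquad\bar\rho\le1+dq\max_k\mathsf P(E_k)\le2+\frac{C_0\sqrt{\bar\rho}}{3K}.$$
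For $K\ge C_0$, this forces $\bar\rho<3$.

We also need $E_k$ to be likely enough. Let $E'$ be the event that all partial sums of $\xi_{k-m+1},\dots,\xi_{k-m+L-1}$ have modulus at most $Kd/2$. Let $E''$ be the event that the sum of the following $m-L$ entries has modulus at most $Kd$. Then $E'\cap E''\subset E_k$.

Doob's inequality gives $\mathsf P(E')\ge1-4/K^2\ge1/2$. Conditionally on $E'$, the following entries are still martingale differences with unit conditional variances, and their third absolute moments are at most $6$. Since $Kd\le\sqrt m$, (14) gives
$$\mathsf P(E''\mid E')\ge(0.4K-\sqrt6\,C_0)\,d/\sqrt m .$$
Fix $K$ so large that the right side is at least $Kd/(4\sqrt m)$. Then, for every $k>m$ whose switch is $1$,
$$\mathsf P(\text{step }k\text{ is skewed})\ge q\,\frac{Kd}{8\sqrt m}=\frac1{24d}. \tag{15}$$

*Step 3: the effect of the last switch.* Let $u$ be the last observed position of the longest row, so that its future positions are $u+1,\dots,u+m$. Let $\ell\le L$ be the number of these that lie in the block containing $u+m$. If $T$ is a sufficiently large multiple of $L$, at least $T^n/4$ offset vectors have $u\ge L$ and $\ell\ge L/2$. Fix such a vector. The switch of this last block is unseen.

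Set that switch to $1$. For $m-\ell\le r\le m$, let $S^{(r)}$ be obtained from $S^\circ$ by replacing the last $m-r$ entries of the longest row with fresh independent signs. Then $S^{(m)}=S^\circ$, and $S^{(m-\ell)}$ has the law of $S^\circ$ when the switch is $0$.

Take $t=6Kd$ and compare $S^{(r+1)}$ with $S^{(r)}$. Condition on the entries of this segment before position $k=u+r+1$, and on whether step $k$ is skewed. If it is not skewed, the two sums have the same conditional law.

If it is skewed, then $E_k$ occurs, so $y=\xi_{u+1}+\dots+\xi_{u+r}$ satisfies $|y|\le2Kd$. The later signs and the other rows form an independent summand $S'$ with $\mathsf ES'^2\le L+N_*\le2d^2$. By Lemma 5, the conditional mean of $f_t$ increases by at least
$$t^{-3}\{d-1/d-(1+d)/6\}\ge d/(2t^3).$$
Summing over $r$ and using (15), we obtain
$$\mathsf Ef_t(S^{(m)})-\mathsf Ef_t(S^{(m-\ell)})\ge\frac L2\cdot\frac1{24d}\cdot\frac d{2t^3}=\frac cd .$$
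This holds for every setting of the other switches. Lemma 4 completes the proof. ∎

### 5.2. Decaying Variances

In practice, the standard deviations $\nu_j$ decrease with the development year. The difficulty then comes from the first future cells of the latest accident years.

**Theorem 7** (Minimax risk for decay curves). *Let $\rho\ge4$ and $I=\{2,\dots,n\}$. Let $\{\eta_j\}$ and $\{\nu_j\}$ be fixed sequences, with $\Pi=\prod_{j\ge1}\eta_j<\infty$ and $\nu_j$ positive and nonincreasing.*

(i) *Under (A), if $\sum_jj\nu_j^3<\infty$, then*
$$\mathcal R_n(I)\asymp\Big(\sum_{j\le n}j\nu_j^2\Big)^{-3/2},$$
*with constants depending on $\rho$ and the two sequences. The normal approximation attains this rate.*

(ii) *Under (A), $\mathcal R_n(I)\to0$ if and only if $\sum_jj\nu_j^2=\infty$.*

(iii) *Statement (i) also holds under (S), for all $V$ above a threshold depending on $n$ and the sequences. If $\sum_jj\nu_j^2<\infty$, the threshold does not depend on $n$.*

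*Proof.* Under (S), divide the weights by $\sqrt V$. In both cases they then lie between $\nu_j$ and $\Pi\nu_j$, so (13) applies with $\lambda=\Pi$. Column $j$ has $j-1$ future cells, and the largest row is $i=n$. Hence
$$s^2\asymp s_*^2\asymp\sum_{j\le n}j\nu_j^2,\qquad\sum a_{i,j}^3\asymp\sum_{j\le n}j\nu_j^3 .$$
This gives the upper bound in (i).

For the lower bound, use the basic design and the switch of cell $(n,2)$. Apply Lemma 5 with $y=0$, $w=a_{n,2}$, and $t=K_0s$. Since $2-(1+10/3)/6>1$, the switch changes $\mathsf Ef_t(S^\circ)$ by at least $(a_{n,2}/t)^3$. Lemma 4 gives
$$\mathcal R_n(I)\ge c\,(a_{n,2}/s)^3-C\sqrt\kappa. \tag{16}$$
Under (A) we have $\kappa=0$, and (i) follows.

If $\sum j\nu_j^2=\infty$, then $a$ is bounded and $s_*\to\infty$, so (12) gives $\mathcal R_n(I)\to0$. Otherwise $s$ is bounded, and (16) keeps the risk away from zero. This proves (ii).

Part (iii) follows from (13), (16), and (1). When $\sum j\nu_j^2<\infty$, both $s$ and $\Sigma_n$ are bounded, so one threshold serves for all $n$. ∎

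Under (A), the decay curves give the following orders.

| Decay $\nu_j$ | Minimax risk for the total reserve |
|---|---|
| $j^{-\beta}$ with $2/3<\beta<1$ | $n^{-3(1-\beta)}$ |
| $1/(j+\beta)$ with $\beta\ge0$ | $(\log n)^{-3/2}$ |
| $j^{-\beta}$ with $\beta>1$, or $e^{-\beta j}$ with $\beta>0$ | bounded away from zero |

The structure fitted by Pešta and Okhrin (2014) has a square-root variance, an exponential decay, and a finite product of development factors. Theorem 7(iii) covers its version (S). For every sufficiently large volume, no estimator of the total reserve distribution is uniformly consistent over $\mathcal E(4)$, even with the true mean and variance parameters supplied.

## 6. Conclusions and Discussion

For equal weights and for the decays in Theorem 7(i), the normal approximation is *minimax optimal up to a constant factor*. Independence between accident years limits the influence of the dependence within them. With additive errors of equal weight, an unknown copula can cost $n^{-1/4}$ for one year. Two years of comparable length already obey the Berry–Esseen rate of independent errors. Under fast decay, a few cells dominate the reserve, and longer triangles do not remove the worst-case error.

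The lower bounds remain valid when the mean and variance parameters must also be estimated. The upper bounds assume that these parameters are known, so they do not include estimation error.

The least favorable copulae depend on $n$ and are highly irregular. The lower bounds therefore do not exclude better rates within a fixed, correctly specified smooth family. They show that any such improvement has to come from restricting the error laws. Under (A), Theorem 3 still bounds the distance from the normal law within any such family of admissible errors.

Finally, all results concern errors with the two conditional moments required by the CMV model. Errors with a dependent Gumbel copula are positively correlated, by Hoeffding's covariance formula, and so lie outside this class. A bootstrap that fits a Gumbel copula is nevertheless an estimator in the sense of Definition 2, and the lower bounds apply to it.
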